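# The Price of Stable Neighborhoods in Graphs with Hubs

Claude

*Autonomous unpublished manuscript*

## Abstract

Tandon & Ravikumar (2014) learn Ising models with hubs by tuning each node until every inclusion probability of its neighborhood estimate, at subsample size $b$, is near 0 or 1. We ask how heavy an edge with an endpoint of degree at most $d$ must be for any method of this kind to find it without reporting false edges. We consider models of bounded $\ell_1$-width on $p$ nodes, and take "near" to mean within $p^{-2}$.

For estimators that ignore node labels, the optimal threshold is $\Theta(d\sqrt{\log p/b})$ once $p$ and $b/\log p$ exceed $d^{O(d)}$. For penalized node-wise regression, the lower bound already holds when $p>2d$ and $b\ge4d^4\log p$. The $\sqrt d$ dependence stated in the original work therefore does not follow from incoherence alone. For estimators that may use labels and have $L$ tuning values, the optimal threshold is $\Theta\big((1+\sqrt d/\log L)\sqrt{\log p/b}\big)$, provided $(d\log p)^2\le L<(p-1)/2$ and $b\ge Cd^3\log^4p$. With fewer than $d/2$ tuning values, the threshold does not tend to zero as $b$ grows. The estimators behind our upper bounds are not computationally efficient.

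## 1. Introduction

The graph of an Ising model is commonly estimated one neighborhood at a time. Under incoherence conditions, $\ell_1$-regularized logistic regression recovers a neighborhood of $d$ sufficiently heavy edges from $O(d^3\log p)$ samples (Ravikumar et al., 2010). This is of little use at a hub, whose degree may be comparable to $p$.

Tandon & Ravikumar (2014), henceforth TR, proposed to let the data decide which neighborhood estimates to trust. Their *sufficiency measure* at a node is the largest variance of an inclusion indicator. Each node picks a regularization parameter at which this measure is small, and the resulting neighborhoods are merged. Their Theorem 2 states that, from $n$ samples, the output has no false edges and contains every edge of weight at least a constant times $\sqrt{d\log p/n}$ with an endpoint of degree at most $d$. It assumes incoherence and a condition on the shape of the inclusion probabilities.

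Later neighborhood estimators dispense with incoherence (Vuffray et al., 2016) and allow arbitrary degrees when the $\ell_1$-width is bounded (Klivans & Meka, 2017). How far could the guarantee of TR be improved by using the best possible estimator inside their procedure?

A star shows the obstacle. Give its edges the weights $0,h,2h,\dots,dh$, where $h$ is just below the noise level. An estimator that ignores labels must treat consecutive leaves almost alike. If all its inclusion probabilities at the center are near 0 or 1, it therefore keeps every leaf or none, although the heaviest edge is about $d$ times the noise level. In a star the leaves can still report their own edges. We construct graphs in which both endpoints of an edge are blocked.

Our results are summarized below, at stability level $p^{-2}$. The *resolution* is the smallest weight above which recovery can be guaranteed.

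| Estimators | Resolution | Range |
|---|---|---|
| Penalized node-wise regression, any grid | $\ge\frac d4\sqrt{\log p/b}$ | $p>2d$, $b\ge4d^4\log p$ |
| Best family that ignores labels | $\Theta(d\sqrt{\log p/b})$ | $p\ge d^d+d$, $b\ge2d^{2d+2}\log p$ |
| Best family with $L$ tuning values | $\Theta\big((1+\frac{\sqrt d}{\log L})\sqrt{\log p/b}\big)$ | $(d\log p)^2\le L<\frac{p-1}2$, $b\ge Cd^3\log^4p$ |
| Any family with $L<d/2$ | $\ge1/(8d)$ | every $b$ |

Without the stability requirement, weight $O(\sqrt{\log p/b})$ suffices. The dependence on $d$ is thus the price of the sufficiency criterion itself. All our hard instances satisfy the incoherence conditions with absolute constants.

Stability is widely used for tuning (Meinshausen & Bühlmann, 2010; Liu et al., 2010; Sun et al., 2013), and these works give sufficient conditions for success. A recent preprint (*Reproducibility in Feature Selection*, 2026) bounds the stability of a single selector in the presence of weak signals. Our lower bounds apply even when an oracle who knows the model chooses among many selectors.

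The closest methods come from the study of replicability. Dixon et al. (2023) and Chase et al. (2023) use chains of nearby distributions and topological arguments to bound how many outputs a learner needs. Vander Woude et al. (2023) and Hopkins et al. (2024) use volume growth and isoperimetry. Chen et al. (2026) characterize, up to polylogarithmic factors, the tradeoff between list size and sample size for estimating $d$ coin biases. Permutation symmetry is costly for tilings (Braverman & Minzer, 2021) and free for replicable testing of symmetric properties (Aamand et al., 2025).

We borrow the chain, topological and volume arguments from this literature. Its bounds do not directly settle our problem. Each node has its own tuning value, so the graph has $L^p$ tunings, and an edge needs only one endpoint to report it. The upper bounds must also cope with unknown neighborhoods that contain hubs.

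## 2. Notation and Preliminaries

Let $V=[p]$, with $p\ge4$ and $2\le d<p$. An Ising model on $\{-1,1\}^V$ is
$$\mathbb P_\theta(x)\propto\exp\Big(\sum_{r<t}\theta_{rt}x_rx_t\Big),$$
where $\theta$ is symmetric with zero diagonal. Write $E^*$ for its edge set, $\mathcal N(r)$ for the neighborhood of $r$, and $\|\theta\|_2^2=\sum_{r<t}\theta_{rt}^2$. The field at $r$ is $H_r=\sum_t\theta_{rt}X_t$, so that $\mathbb E[X_r\mid X_{\setminus r}]=\tanh H_r$.

The *width* of $\theta$ is $\max_r\sum_t|\theta_{rt}|$, and $\Theta_\omega$ denotes the models of width at most $\omega$. Degrees are unrestricted. The weights $\omega/\max(\deg r,\deg t)$ in the experiments of TR give models in $\Theta_\omega$. We fix $\omega\ge1/8$. Constants $c,C$, including those hidden in $O(\cdot)$ and $\Theta(\cdot)$, depend only on $\omega$. The edges to be recovered are
$$E_d(\tau)=\{rt\in E^*:\ \min(\deg r,\deg t)\le d,\ |\theta_{rt}|\ge\tau\}.$$

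### 2.1. Stable Selectors

A *selector* $\varphi$ maps a node $r$ and a set $D$ of $b$ i.i.d. samples to a subset $\varphi(r;D)\subseteq V\setminus r$. It may be randomized.

**Definition 1** (Stable set). *Let $0<\gamma\le1/4$. A selector is $\gamma$-stable at $r$ under $\theta$ if $\mathbb P_\theta(t\in\varphi(r;D))\in[0,\gamma]\cup[1-\gamma,1]$ for every $t$. Its stable set then consists of the nodes whose inclusion probability is at least $1-\gamma$.*

This says exactly that the sufficiency measure of TR is at most $\gamma(1-\gamma)$. Their population analysis takes $\gamma$ polynomially small in $p$, and their experiments take it constant. We write
$$\sigma_\gamma=\sqrt{\log(1/\gamma)/b}.$$

**Definition 2** (Resolution). *A family $\mathcal F=(\varphi_\lambda)_{\lambda\in\Lambda}$ resolves $\tau$ at level $\gamma$ if the following holds for every $\theta\in\Theta_\omega$. There are sets $A_r$, each either empty or the stable set at $r$ of some $\varphi_\lambda$, such that*
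$$E_d(\tau)\subseteq\bigcup_r\{rt:t\in A_r\}\subseteq E^*.$$
*The resolution $\tau_\gamma(\mathcal F)$ is the infimum of such $\tau$.*

The family may depend on $p,d,b,\gamma$. The tuning value at each node may depend on $\theta$, and nodes may abstain. Lower bounds on the resolution therefore cover every rule for choosing a stable $\lambda$.

A selector is *symmetric* if it ignores labels: for every permutation $g$ of $V$, the set $\varphi(gr;gD)$ has the same law as $g\varphi(r;D)$. A *penalized regression* selector returns the union of the supports of the minimizers of
$$\frac1b\sum_{x\in D}\mathrm{loss}(x_r,\,w\cdot x_{\setminus r})+\sum_t\mathrm{pen}(w_t),\qquad \mathrm{pen}(0)=0.$$
Such selectors are symmetric. They include the $\ell_1$-estimator used by TR and $\ell_1$-regularized interaction screening.

### 2.2. Incoherence

Let $Q=\mathbb E[\operatorname{sech}^2(H_r)X_{\setminus r}X_{\setminus r}^\top]$, which is the Fisher matrix at $r$ up to a factor of 4, and let $\mathcal N=\mathcal N(r)$. The conditions assumed by TR are:

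**(A1)** $\Lambda_{\min}(Q_{\mathcal N\mathcal N})\ge C_{\min}$ and $\Lambda_{\max}(\mathbb E X_{\setminus r}X_{\setminus r}^\top)\le C_{\max}$.

**(A2)** $\|Q_{\mathcal N^c\mathcal N}Q_{\mathcal N\mathcal N}^{-1}\|_\infty\le1-\alpha$.

**Proposition 1** (Weak couplings are incoherent). *Every $\theta\in\Theta_{1/8}$ satisfies (A1) and (A2) at every node, with $C_{\min}=3/4$, $C_{\max}=8/7$ and $\alpha=1/2$.*

Our lower bounds use only models in $\Theta_{1/8}$. All proofs are in the appendices.

## 3. Our Lower Bounds

### 3.1. Behavior of Stable Sets

**Proposition 2** (Nearby models share their stable sets). *Let $\theta\in\Theta_{1/8}$, and let $\varphi$ be $\gamma$-stable at $r$ under $\theta$, with stable set $A$.*

*(a) If $\varphi$ is also $\gamma$-stable at $r$ under $\theta'\in\Theta_{1/8}$, and $\|\theta-\theta'\|_2\le\sigma_\gamma/2$, then its stable set under $\theta'$ is $A$.*

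*(b) If $\varphi$ is symmetric, and a permutation $g$ fixes $r$ and satisfies $\|g\theta-\theta\|_2\le\sigma_\gamma/2$, then $gA=A$.*

Part (b) turns approximate symmetries of the model into exact symmetries of the stable set. These can then be composed any number of times without accumulating error.

### 3.2. Symmetric Families

**Theorem 1** (Lower bound for symmetric families). *Let $\mathcal F$ be a family of any cardinality.*

*(a) If all its members are symmetric, $p\ge d^d+d$ and $b\ge d^{2d+2}\log(1/\gamma)$, then*
$$\tau_\gamma(\mathcal F)\ge(d-1)\sigma_\gamma/4.$$

*(b) If all its members are penalized regression selectors, $\gamma=p^{-2}$, $p>2d$ and $b\ge4d^4\log p$, then*
$$\tau_\gamma(\mathcal F)\ge\frac d4\sqrt{\frac{\log p}b}.$$

In each part a single model defeats all the families at once. In (a) it has $d$ pairwise non-adjacent hubs, and all other nodes have degree at most $d$. In (b) it is a forest of maximum degree $d$.

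The bound carries over to the procedure as it is run, with inclusion probabilities estimated by subsampling.

**Corollary 1** (Consequence for Algorithm 2 of TR). *Let $p\ge d^d+d$ and $b\ge2d^{2d+2}$. There is a model in $\Theta_{1/8}$ with the following property. Run Algorithm 2 of TR with any $L$ symmetric selectors, acceptance threshold $t_l\le0.1$ on the sufficiency measure, $n\ge Cb\log(pL/\delta)$ samples, and $N\ge n/b$ subsamples of size $b$. With probability at least $1-\delta$, the output contains a false edge or misses an edge of $E_d\big((d-1)/(4\sqrt b)\big)$.*

Here $\sqrt{d\log p/n}=O(\sqrt{d/b})$, so the missed edge exceeds the threshold of TR by a factor of order at least $\sqrt d$. Their conclusion, with constants independent of $d$, thus fails under (A1) and (A2) alone. We do not impose their Assumption 1 on inclusion probabilities, and any assumption that yields their conclusion must exclude our model.

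The difficulty lies in edges of intermediate weight. TR use a form of the $\ell_1$ guarantee in which the estimate equals, with high probability, exactly the set of neighbors above a threshold. By Proposition 2(a), no selector does this uniformly over models with weights near that threshold. Our examples do not concern exact recovery when all edges are heavy.

### 3.3. Arbitrary Families

Without symmetry the size of the family must be limited, since the family of all constant selectors resolves every $\tau$.

**Theorem 2** (Lower bound for arbitrary families). *Let $\mathcal F$ have $L$ members.*

*(a) If $L<(p-1)/2$ and $b\ge d^3\log(1/\gamma)$, then*
$$\tau_\gamma(\mathcal F)\ge\sigma_\gamma\max\Big\{\frac14,\ \frac{\sqrt d}{80\log(30L)}\Big\}.$$

*(b) If $L<d/2$, then $\tau_\gamma(\mathcal F)\ge1/(8d)$ for every $b$.*

For (a), we put random weights on a clique. The parameter regions on which a selector has different stable sets are separated by gaps. Isoperimetry shows that the regions with large correct stable sets have little total mass. Most nodes can then report only a small fraction of their edges.

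## 4. Our Algorithm

We now give matching upper bounds, with $\gamma=p^{-2}$ throughout. Call a family *$\tau$-reliable* if, for every $\theta\in\Theta_\omega$:

1. every stable set at every node $r$ contains $\{t:|\theta_{rt}|\ge\tau\}$ and is contained in $\mathcal N(r)$;
2. at every node of degree at most $d$, some member is stable.

A $\tau$-reliable family resolves $\tau$. It needs no oracle to choose among stable members, because any of them will do.

### 4.1. Thresholding

**Proposition 3** (Estimates of the weights). *There are estimators based on $2m$ samples with the following guarantees for all $\theta\in\Theta_\omega$.*

*(a) If $m\ge\log p$, then $\max_{r,t}|\widetilde\theta_{rt}-\theta_{rt}|\le C\sqrt{\log p/m}$ with probability at least $1-p^{-2}/2$.*

*(b) If $m\ge d^2\log^3p$, $\deg r\le d$ and $1\le u\le\min(\sqrt d,\log p)$, then with probability at least $1-e^{-u}$,*
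$$\Big(\sum_{t\in\mathcal N(r)}(\widehat\theta_{rt}-\theta_{rt})^4\Big)^{1/4}\le\frac{Cd^{1/4}}{\sqrt m}.$$

Thresholding $\widetilde\theta$ once finds all edges of weight at least $C\sqrt{\log p/b}$ with no false edges, but it need not be stable. To obtain stability we look for a gap among the weights.

**Theorem 3** (Guarantee for thresholding). *If $b\ge4\log p$, there is a $\tau$-reliable family of $d+1$ symmetric selectors with $\tau\le Cd\sqrt{\log p/b}$.*

### 4.2. Breaking the Symmetry

To do better we round the whole neighborhood at once, using a fixed codebook indexed by sets of labels. Let $G=\{0,1/d,\dots,1\}$. A *target* is a vector $\mu\in G^V$ with at most $d$ nonzero entries. An *input* is a pair $(T,x)$ with $T\subseteq V$, $|T|\le d$ and $x\in G^T$. It is *$u$-close* to $\mu$ if
$$\operatorname{supp}\mu\subseteq T\qquad\text{and}\qquad\sum_{t\in T}(x_t-\mu_t)^4\le u^2/d.$$

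**Proposition 4** (Rounding). *Let $1\le u\le d$. There are at most $C_0e^{133u}d\log p$ maps $R_\lambda$, each sending an input $(T,x)$ to a subset of $T$, with the following property. Suppose a random input is $u$-close to a target $\mu$ with probability at least $1-e^{-u}$. Then for some $\lambda$ and some set $A$,*
$$\{t:\mu_t=1\}\subseteq A\subseteq\operatorname{supp}\mu\qquad\text{and}\qquad\mathbb P(R_\lambda(T,x)\ne A)\le9e^{-u}.$$
*Here $C_0$ is an absolute constant.*

Let $\kappa(y)$ be $4y-2$, clipped to $[0,1]$ and rounded down to $G$. Thus $\kappa(y)=0$ for $y\le1/2$ and $\kappa(y)=1$ for $y\ge3/4$.

---

**Algorithm 1** The selector $\varphi_\lambda$

**Input:** $b$ samples, node $r$, parameters $u$ and $\tau$, map $R_\lambda$

**Output:** An estimate of $\mathcal N(r)$

1. Compute $\widetilde\theta$ from the whole sample. Set $S=\{t:|\widetilde\theta_{rt}|>\tau/16\}$ and $F=\{t:|\widetilde\theta_{rt}|\ge15\tau/16\}$.
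2. Form $J=\lceil4\log(2p^2)/u\rceil$ disjoint blocks of $2m$ samples, where $m=\lfloor b/(2J)\rfloor$.
3. In each block, compute $y_t=|\widehat\theta_{rt}|/\tau$ and $T=\{t\in S:y_t>1/4\}$. The block votes for the set $R_\lambda(T,(\kappa(y_t))_{t\in T})$ if $|T|\le d$, and for $\emptyset$ otherwise.
4. Return $F$ together with the nodes that appear in more than half of the votes.

---

**Theorem 4** (Guarantee without symmetry). *If $Cd\log p\le L\le p$ and $b\ge Cd^2\log^4p$, there is a $\tau$-reliable family of at most $L$ selectors with*
$$\tau\le C\Big(1+\frac{\sqrt d}{\log(L/(d\log p))}\Big)\sqrt{\frac{\log p}b}.$$

In particular, a threshold of order $\sqrt{d\log p/b}$ is attainable in this range with $O(d\log p)$ tuning values. We have not optimized the constants, which are large.

**Corollary 2** (Optimal resolution). *Let $\gamma=p^{-2}$.*

*(a) If $p\ge d^d+d$ and $b\ge2d^{2d+2}\log p$, the best resolution of a symmetric family is $\Theta(d\sqrt{\log p/b})$.*

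*(b) If $(d\log p)^2\le L<(p-1)/2$ and $b\ge Cd^3\log^4p$, the best resolution of a family of $L$ selectors is $\Theta\big((1+\sqrt d/\log L)\sqrt{\log p/b}\big)$.*

We do not determine the optimal order for $d/2\le L<(d\log p)^2$, or whether Theorem 1(a) holds for $p$ and $b$ polynomial in $d$. Our lower bounds require all inclusion probabilities at a node to be stable at the same tuning value, as TR do. They do not apply to criteria that average over variables or tune each variable separately.

## Appendix A. Proofs of the Lower Bounds

Let $\theta\in\Theta_{1/8}$. Its Dobrushin interdependence matrix is bounded entrywise by $|\theta|$, and $B=\sum_{k\ge0}|\theta|^k$ has row sums at most $8/7$. Let $\partial_jf$ be half the largest change in $f$ caused by flipping coordinate $j$. We use the covariance estimate of Föllmer (1982) and the Poincaré inequality of Wu (2006), which give
$$|\operatorname{Cov}(f,f')|\le\sum_{j,k}\partial_jf\,B_{jk}\,\partial_kf',\qquad \operatorname{Var}f\le\frac87\sum_j\mathbb E\operatorname{Var}(f\mid X_{\setminus j}).\tag{1}$$

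### A.1. Proof of Proposition 1

Since $\mathbb EX_k=0$, (1) gives $\sum_k|\mathbb E[fX_k]|\le\frac87\sum_j\partial_jf$. Taking $f=X_j$ shows that $\mathbb EXX^\top$ has absolute row sums at most $8/7$. Hence
$$\Lambda_{\max}(\mathbb EXX^\top)\le8/7.\tag{2}$$

For $f=X_j\tanh^2H_r$ we have $\partial_jf\le1/64$, and $\partial_kf\le|\theta_{rk}|/4$ for $k\ne j$. These sum to at most $3/64$. As $\operatorname{sech}^2=1-\tanh^2$, the off-diagonal absolute row sums of $Q$ are at most $1/7+3/56<1/5$. Its diagonal entries are at least $63/64$. Diagonal dominance gives $\Lambda_{\min}(Q_{\mathcal N\mathcal N})\ge3/4$ and $\|Q_{\mathcal N\mathcal N}^{-1}\|_\infty\le4/3$. The norm in (A2) is thus at most $4/15$. ∎

### A.2. Proof of Proposition 2

(a) Let $\Delta=\theta'-\theta$. By Taylor's theorem for the log-partition function, the Kullback–Leibler divergence in either direction is half the variance of $\sum_{j<k}\Delta_{jk}X_jX_k$ under some intermediate model. That model lies in $\Theta_{1/8}$, so (1) and (2) give
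$$\mathrm{KL}\le\frac12\cdot\frac87\sum_j\mathbb E\Big(\sum_k\Delta_{jk}X_k\Big)^2\le\frac{64}{49}\|\Delta\|_2^2\le\frac43\|\Delta\|_2^2.$$

If the stable sets differ, some inclusion event has probability at least $1-\gamma$ under one model and at most $\gamma$ under the other. By data processing,
$$\frac43b\|\Delta\|_2^2\ge(1-2\gamma)\log\frac{1-\gamma}\gamma\ge\frac38\log\frac1\gamma,$$
where we used $\gamma\le1/4$ and $1-\gamma\ge\gamma^{1/4}$. Thus $\|\Delta\|_2^2\ge\frac9{32}\sigma_\gamma^2>\sigma_\gamma^2/4$, a contradiction.

(b) By symmetry, $\varphi$ is stable at $r$ under $g\theta$, with stable set $gA$. Apply (a). ∎

### A.3. Proof of Theorem 1

(a) Let $h=\sigma_\gamma/4$. Take hubs $0,\dots,d-1$, and one spoke for each vector $v=(v_0,\dots,v_{d-1})\in\{0,\dots,d-1\}^d$. Give the pair consisting of spoke $v$ and hub $j$ the weight $hv_j$. All other weights are zero. The width is at most $hd^{d+1}/2\le1/8$.

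First let $A\subseteq\mathcal N(j)$ be a stable set at hub $j$. Take two spokes that differ only in coordinate $j$, and there by one. Exchanging them changes two weights by $h$, so it moves $\theta$ by $\sqrt2h\le\sigma_\gamma/2$. By Proposition 2(b), $A$ contains both spokes or neither. A chain of such pairs links every spoke to one with $v_j=0$, which is not a neighbor of $j$. Hence $A=\emptyset$.

Next let $A\subseteq\mathcal N(v^*)$ be a stable set at the spoke $v^*=(0,1,\dots,d-1)$. Fix $1\le j<d$. Let $g_0$ exchange hubs $j-1$ and $j$, and exchange the corresponding coordinates of every spoke. Then $g_0\theta=\theta$. Let $g$ be $g_0$ followed by the transposition of the two spokes $v^*$ and $g_0v^*$.

The permutation $g$ fixes $v^*$ and exchanges the two hubs. Moreover $g\theta$ differs from $\theta$ in four weights, each by $h$, so $\|g\theta-\theta\|_2=\sigma_\gamma/2$. By Proposition 2(b), $A$ contains both hubs or neither. This holds for every $j$, and hub $0$ is not a neighbor of $v^*$. Hence $A=\emptyset$.

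So neither endpoint can report the edge between $v^*$ and hub $d-1$ without also reporting a false edge. This edge has weight $(d-1)h$, and $\deg v^*<d$.

(b) Let $h=\sigma_{1/p}/4$. Join two nodes $s,t$ with weight $dh$. Attach to each of them $d-1$ leaves, with weights $h,\dots,(d-1)h$. The other nodes are isolated, and we let $z$ be one of them. The width is at most $d^2h\le1/8$.

Suppose a member of $\mathcal F$ has a nonempty stable set $A\subseteq\mathcal N(s)$ at $s$. By a union bound, it returns exactly $A$ with probability at least $1-1/p$. On that event minimizers exist and are all supported in $\mathcal N(s)$. The same regression, restricted to the nodes $U=\{s,z\}\cup\mathcal N(s)$, then has the same minimizers. The restricted selector is therefore $(1/p)$-stable at $s$, with stable set $A$.

The restricted selector is symmetric on $U$. The marginal law of $X_U$ is a star centered at $s$, with weights $0,h,\dots,dh$. Exchanging two consecutive leaves moves this model by $\sqrt2h\le\sigma_{1/p}/2$. Proposition 2(b) now forces $z\in A$, a contradiction.

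The same argument applies at $t$, so the edge $st$ cannot be reported without a false edge. ∎

### A.4. Proof of Corollary 1

Use the model of Theorem 1(a) with $\gamma=1/4$, and note that $\sigma_{1/4}\ge1/\sqrt b$.

Apply the inequality of Hoeffding (1963) for U-statistics to the average over all subsamples, and the ordinary Hoeffding inequality to the $N$ random subsamples. Each estimated inclusion probability is within $0.1$ of the true one, except with probability $4\exp(-\lfloor n/b\rfloor/200)$. A union bound covers all $p^2L$ estimates.

A node reports a set only at a tuning value whose estimated sufficiency measure is below $0.1$. There every estimated inclusion probability is within $0.12$ of 0 or 1, and the node reports the variables whose estimate is near 1. The reported set is therefore a $(1/4)$-stable set, and A.3(a) applies. ∎

### A.5. Proof of Theorem 2

**The bound $\sigma_\gamma/4$.** Suppose $\mathcal F$ resolves $\sigma_\gamma/4$, which is at most $1/8$. Consider the $\binom p2$ models with a single edge of that weight. For each of them, some pair $(r,\lambda)$ has a singleton stable set reporting the edge. Since $pL<\binom p2$, two models use the same pair. Their stable sets differ, but their distance is $\sqrt2\sigma_\gamma/4$. This contradicts Proposition 2(a).

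For the remaining claims, fix a set $K$ of $d+1$ nodes and let $M=\binom{d+1}2$. For $y\in\mathbb R^M$, indexed by the pairs in $K$, put
$$\theta_e(y)=\tau\min\{1,\max\{0,y_e\}\}.$$
All other weights are zero. The width is at most $d\tau$, and every pair with $y_e\ge1$ lies in $E_d(\tau)$.

**The second bound in (a).** Let $\ell=\log(30L)$. If $d<200\ell$, then $\sqrt d/(80\ell)<1/4$ and we are done. Otherwise set
$$\delta=\frac{20\ell}{\sqrt d}\le\frac{\sqrt d}{10},\qquad\tau=\frac{\sigma_\gamma}{4\delta}=\frac{\sigma_\gamma\sqrt d}{80\ell}.$$
The condition on $b$ gives $d\tau\le1/8$.

Let $\Gamma$ be the standard Gaussian measure on $\mathbb R^M$ and $\Psi$ the standard normal upper tail. The Gaussian isoperimetric inequality (Borell, 1975) states that if $\Gamma(S)=\Psi(z)$, then the $\delta$-neighborhood of $S$ satisfies $\Gamma(S^\delta)\ge\Psi(z-\delta)$. Comparing densities gives $\Psi(z-\delta)\ge e^{z\delta-\delta^2/2}\Psi(z)$.

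Fix $r\in K$ and $\lambda$. Let $S_A$ be the set of $y$ for which, under $\theta(y)$, the selector $\varphi_\lambda$ has stable set $A$ at $r$ and $A\subseteq\mathcal N(r)$. The map $y\mapsto\theta(y)$ is $\tau$-Lipschitz. By Proposition 2(a), points of different sets $S_A$ are more than $2\delta$ apart, so the neighborhoods $S_A^\delta$ are disjoint.

On $S_A$ we have $y_{rt}>0$ for all $t\in A$, so $\Gamma(S_A)\le2^{-|A|}$. Suppose $|A|\ge d/25$, which exceeds 4, and $\Gamma(S_A)=\Psi(z)>0$. The standard bound $\Psi(z)\ge e^{-z^2}/4$ for $z\ge0$ gives
$$z^2\ge(|A|-2)\log2\ge|A|/4\ge d/100.$$
Consequently $z\delta-\delta^2/2\ge\delta\sqrt d/20=\ell$. By disjointness,
$$\sum_{|A|\ge d/25}\Gamma(S_A)\le e^{-\ell}=\frac1{30L}.$$

Let $k_r(y)$ be the largest size of a stable set at $r$ contained in $\mathcal N(r)$, over all $\lambda$, and zero if there is none. A union bound over $\lambda$ gives $\int k_r\,d\Gamma\le d/25+d/30$. Therefore
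$$\int\sum_{r\in K}k_r\,d\Gamma<0.15M.$$
If $\mathcal F$ resolved $\tau$, then $\sum_rk_r(y)$ would be at least the number of pairs with $y_e\ge1$. That number has mean $\Psi(1)M>0.158M$, a contradiction.

**Part (b).** Suppose $\mathcal F$ resolves $\tau=1/(8d)$. For $r\in K$ and $A\subseteq K\setminus r$, let $S_{r,\lambda,A}$ be the set of $y\in[-1,1]^M$ such that $\varphi_\lambda$ has stable set $A$ at $r$ and $y_{rt}\ge0$ for all $t\in A$. Inclusion probabilities are continuous in $\theta$, so these sets are compact. For fixed $(r,\lambda)$ they are disjoint.

Choose $\eta\in(0,1)$ smaller than half the distance between any two nonempty sets with the same $(r,\lambda)$. Define
$$f_{r,\lambda,A}(y)=\big(1-\operatorname{dist}(y,S_{r,\lambda,A})/\eta\big)_+,$$
taken to be zero if the set is empty. At any point, at most $(d+1)L$ of these functions are nonzero.

For a pair $e$, let $F_e$ be the maximum of the functions $f_{r,\lambda,A}$ for which $e=rt$ with $t\in A$. On the face $y_e=-1$ we have $F_e=0$. On the face $y_e=1$ the edge $e$ must be reported by a stable set with no false neighbors, so $F_e=1$.

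The Poincaré–Miranda theorem states that a continuous map from a cube to $\mathbb R^M$ has a zero if each coordinate has opposite signs on the corresponding pair of faces. Hence $(F_e)_e$ takes every value in $(0,1)^M$. Choose a value with $M$ distinct coordinates. At a preimage, at least $M$ of the functions $f_{r,\lambda,A}$ are nonzero. Thus $(d+1)L\ge M$, that is, $L\ge d/2$. ∎

## Appendix B. Proofs of the Upper Bounds

### B.1. Proof of Proposition 3

We estimate the fields from the first $m$ samples and cancel them in the second $m$. The weighting is that of interaction screening (Vuffray et al., 2016), applied at both endpoints as in doubly robust estimation of odds ratios (Tchetgen Tchetgen et al., 2010). An unsubscripted norm is that of $L^2(\mathbb P_\theta)$.

**Step 1: fields.** Let $\mathcal W$ be a finite subset of the $\ell_1$-ball of radius $\omega$ in $\mathbb R^{V\setminus r}$. Choose $\widehat w\in\mathcal W$ to minimize the empirical mean of $(X_r-\tanh(w\cdot X_{\setminus r}))^2$, and put $\widehat H_r=\widehat w\cdot X_{\setminus r}$.

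The excess loss of $w$ over the true field is bounded by 4. Its mean is $e(w)=\|\tanh(w\cdot X_{\setminus r})-\tanh H_r\|^2$, and its variance is at most $16e(w)$. By Bernstein's inequality, with probability at least $1-p^{-5}$, every empirical excess loss is within $e(w)/2+C\log(p|\mathcal W|)/m$ of its mean. Since $\tanh$ is bi-Lipschitz on $[-\omega,\omega]$,
$$\varepsilon_r^2:=\|\widehat H_r-H_r\|^2\le C\min_{w\in\mathcal W}\|w\cdot X_{\setminus r}-H_r\|^2+\frac{C\log(p|\mathcal W|)}m.$$

We use two choices of $\mathcal W$.

- The *dense class* consists of averages of $k=\lceil\sqrt{m/\log p}\rceil$ vectors from $\{0,\pm\omega e_t\}$. It has at most $(2p)^k$ elements. Averaging $k$ independent such vectors with mean $(\theta_{rt})_t$ gives expected squared error at most $\omega^2/k$ (Maurey's argument). So $\varepsilon_r^2\le C\sqrt{\log p/m}$.
- The *sparse class* consists of the $d$-sparse vectors in the ball whose entries are multiples of $\omega/m$. It has at most $(p(2m+1))^d$ elements. If $\deg r\le d\le m$, rounding toward zero gives squared error at most $(d\omega/m)^2$. So $\varepsilon_r^2\le Cd\log(pm)/m$.

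For (a), use the dense class at every node. For (b), use the sparse class at $r$ and the dense class elsewhere. All the bounds hold with probability at least $1-p^{-4}$. We condition on first-half samples for which they do.

**Step 2: weights.** Fix $r\ne t$. Put $a=H_r-\theta_{rt}X_t$ and $a'=H_t-\theta_{rt}X_r$. Obtain $\widehat a$ by deleting the term in $X_t$ from $\widehat H_r$, and $\widehat a'$ by deleting the term in $X_r$ from $\widehat H_t$. For any vector $\Delta$, conditioning on $X_{\setminus t}$ gives $\|\Delta\cdot X\|\ge|\Delta_t|\operatorname{sech}\omega$. Hence $\|a-\widehat a\|\le C\varepsilon_r$ and $\|a'-\widehat a'\|\le C\varepsilon_t$.

Define $W=\exp(-\widehat aX_r-\widehat a'X_t)\in[e^{-2\omega},e^{2\omega}]$ and
$$\psi_t=W(X_rX_t-\tanh\theta_{rt})=\frac{WX_rX_te^{-\theta_{rt}X_rX_t}}{\cosh\theta_{rt}}.$$
Given the other spins, $(X_r,X_t)$ has probability mass function $e^{\theta_{rt}xx'+ax+a'x'}/Z$, where $Z\ge4$ by the AM–GM inequality. Summing over the four values gives
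$$\mathbb E[\psi_t\mid X_{\setminus\{r,t\}}]=\frac{4\sinh(a-\widehat a)\sinh(a'-\widehat a')}{Z\cosh\theta_{rt}},\qquad\text{so}\qquad|\mathbb E\psi_t|\le C\varepsilon_r\varepsilon_t.\tag{3}$$

Let bars denote averages over the second $m$ samples. To estimate $\theta_{rt}$, clip $\overline{WX_rX_t}/\overline W$ to $[-\tanh\omega,\tanh\omega]$ and apply $\tanh^{-1}$. The error is at most $C|\overline\psi_t|$.

In case (a), the bias in (3) is at most $C\sqrt{\log p/m}$. By Hoeffding's inequality, all the deviations $|\overline\psi_t-\mathbb E\psi_t|$ are of the same order, except with probability $p^{-4}$. This proves (a).

**Step 3: covariances.** In case (b), the conditions $m\ge d^2\log^3p$ and $d<p$ imply $d^2\log p\,\log^2(pm)\le36m$. Indeed, this holds at $m=d^2\log^3p\le p^5$, and $\log^2(pm)/m$ decreases thereafter. Step 1 then gives
$$\varepsilon_r\varepsilon_t\le C/\sqrt m,\qquad\varepsilon_r+\varepsilon_t\le C/\sqrt d.\tag{4}$$
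We claim that
$$\Big\|\sum_{t\in\mathcal N(r)}v_t\psi_t\Big\|\le C\|v\|_2\quad\text{for all }v.\tag{5}$$

Let $\psi_t^*$ be $\psi_t$ with the true fields in place of the estimates. By (4), $\|\psi_t-\psi_t^*\|\le C/\sqrt d$. As $\|v\|_1\le\sqrt d\|v\|_2$, it suffices to prove (5) for $\psi^*$. We have
$$\psi_t^*=\frac{X_re^{-X_rH_r}}{\cosh\theta_{rt}}\,\chi_t,\qquad\chi_t=X_te^{-X_t(H_t-\theta_{rt}X_r)},$$
and $\chi_t$ does not depend on $X_r$.

Let $\mathbb P^-$ be the Ising model with node $r$ deleted. The law of $X_{\setminus r}$ has density at most $\cosh\omega$ with respect to $\mathbb P^-$. So it suffices to bound the operator norm of the matrix $(\mathbb E^-\chi_t\chi_{t'})$. For $t\ne t'$, the same four-term sum shows that the conditional mean of $\chi_t\chi_{t'}$ given the other spins is $-4\sinh(\theta_{tt'})/Z'$, with $Z'\ge4$. The absolute row sums are therefore at most $e^{2\omega}+\sinh\omega$. This proves (5).

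**Step 4: concentration.** We use Talagrand's inequality in the following form (Bousquet, 2002). Let $Y_1,\dots,Y_m$ be i.i.d. centered vectors with $\|Y_i\|_4\le\beta$ and $\mathbb E(v\cdot Y_i)^2\le s^2$ whenever $\|v\|_{4/3}\le1$. Then, with probability at least $1-e^{-x}$,
$$\|\overline Y\|_4\le2\,\mathbb E\|\overline Y\|_4+s\sqrt{2x/m}+C\beta x/m.$$

Apply this to $Y=(\psi_t-\mathbb E\psi_t)_{t\in\mathcal N(r)}$, with $x=u+1\le2\sqrt d\le2\sqrt m$. The coordinates are bounded, so $\beta\le Cd^{1/4}$, and their fourth moments give $\mathbb E\|\overline Y\|_4\le Cd^{1/4}/\sqrt m$. Also $s\le C$, by (5) and $\|v\|_2\le\|v\|_{4/3}$. Hence $\|\overline Y\|_4\le Cd^{1/4}/\sqrt m$.

By (3) and (4), the bias obeys the same bound. The total failure probability is at most $e^{-u-1}+p^{-4}\le e^{-u}$. ∎

### B.2. Proof of Theorem 3

Make $\widetilde\theta$ symmetric by relabeling the nodes uniformly at random and undoing the relabeling afterwards. Let $\varepsilon=C\sqrt{\log p/b}$ be its error bound. For $j=0,\dots,d$, put
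$$\varphi_j(r;D)=\{t:|\widetilde\theta_{rt}|>(2j+1)\varepsilon\}.$$
With probability at least $1-\gamma$, each of these sets lies in $\mathcal N(r)$ and contains all $t$ with $|\theta_{rt}|\ge(2d+3)\varepsilon$. The same then holds for every stable set.

If $\deg r\le d$, one of the $d+1$ intervals $(2j\varepsilon,(2j+2)\varepsilon]$ contains no $|\theta_{rt}|$. For that $j$, the output equals $\{t:|\theta_{rt}|>2j\varepsilon\}$ with probability at least $1-\gamma$. ∎

### B.3. Proof of Proposition 4

Correlated sampling with a sine-squared profile is the idea of Kindler et al. (2008). The conditional bound on the exponential race below is a form of the Poisson matching lemma of Li & Anantharam (2021).

Let $q(x)=\sin^2(\pi x/2)$ and $\eta=u/(4d)$. Let $\nu_\mu$ be the law of the random set that contains each $t$ independently with probability $q(\mu_t)$. Define $\widetilde\nu=\widetilde\nu_{T,x}$ on subsets of $T$ in the same way, with probabilities $\widetilde q_t=\eta+(1-2\eta)q(x_t)$.

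**Step 1: the two laws overlap.** Suppose $(T,x)$ is $u$-close to $\mu$, and put $\xi_t=x_t-\mu_t$. On $[0,1]$ we have $q'=\pi\sqrt{q(1-q)}$ and $|q''|\le\pi^2/2$. Therefore
$$|q(\mu_t)-\widetilde q_t|\le\pi\sqrt{q(x_t)(1-q(x_t))}\,|\xi_t|+\frac{\pi^2}4\xi_t^2+\eta.$$
Also $\widetilde q_t(1-\widetilde q_t)\ge\max\{q(x_t)(1-q(x_t)),\,3\eta/4\}$. It follows that
$$\frac{(q(\mu_t)-\widetilde q_t)^2}{\widetilde q_t(1-\widetilde q_t)}\le30\xi_t^2+\frac{25\xi_t^4}\eta+4\eta.$$
Closeness gives $\sum\xi_t^4\le u^2/d$, and Cauchy–Schwarz gives $\sum\xi_t^2\le u$. Hence
$$\sum_{A\subseteq T}\frac{\nu_\mu(A)^2}{\widetilde\nu(A)}=\prod_{t\in T}\Big(1+\frac{(q(\mu_t)-\widetilde q_t)^2}{\widetilde q_t(1-\widetilde q_t)}\Big)\le e^{131u}.\tag{6}$$

**Step 2: one codebook.** A *codebook* is a collection $(Z_A)_{A\subseteq V}$ of independent standard exponential variables. It defines the map
$$R(T,x)=\arg\min_{A\subseteq T}Z_A/\widetilde\nu_{T,x}(A).$$
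Let $A_\mu$ minimize $Z_A/\nu_\mu(A)$, and let $U_\mu$ be the minimum value. Then $U_\mu$ is standard exponential, and $A_\mu$ is independent of it, with law $\nu_\mu$. In particular $\{t:\mu_t=1\}\subseteq A_\mu\subseteq\operatorname{supp}\mu$.

Given $(U_\mu,A_\mu)$, every other $Z_A$ equals $U_\mu\nu_\mu(A)$ plus a standard exponential variable. For a close input, the event $R(T,x)\ne A_\mu$ requires
$$Z_A\le\widetilde\nu(A)\,U_\mu\,\nu_\mu(A_\mu)/\widetilde\nu(A_\mu)$$
for some $A\ne A_\mu$. By a union bound, its conditional probability is at most $U_\mu\nu_\mu(A_\mu)/\widetilde\nu(A_\mu)$.

Call the codebook *good for $\mu$* if $U_\mu\le w:=e^{-132u}$. This has probability between $w/2$ and $w$. By (6), every close input satisfies
$$\mathbb P\big(R(T,x)\ne A_\mu\mid\text{good for }\mu\big)\le e^{-u}.$$

**Step 3: fixing the codebooks.** Draw $k$ independent codebooks. By Chernoff's bounds:

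- for each target, at least $kw/4$ of them are good, except with probability $e^{-kw/16}$;
- for each target and close input, at most $2kwe^{-u}$ are good and have $R(T,x)\ne A_\mu$, except with probability $\exp(-kwe^{-u}/3)$.

There are at most $(p+1)^{3d}$ targets, and at most as many close pairs. So for some $k\le C_0e^{133u}d\log p$ we can fix codebooks for which all these statements hold.

For each target and close input, at most a fraction $8e^{-u}$ of the good codebooks then err. Averaging over the random input, some good codebook errs with probability at most $8e^{-u}+e^{-u}$. Take its map $R$ and its set $A_\mu$. ∎

### B.4. Proof of Theorem 4

If $d<64$, use Theorem 3. Otherwise put
$$u=\min\Big\{\sqrt d,\ \frac1{266}\log\frac L{d\log p}\Big\},\qquad\tau=C_1\frac{\sqrt d}u\sqrt{\frac{\log p}b},\qquad\rho=\Big(\frac{u^2}d\Big)^{1/4}\le1.$$
When the constant in the hypothesis is large, we have $8\le u\le\log p$, and Proposition 4 supplies at most $L$ maps. We also have $m\ge cbu/\log p\ge d^2\log^3p$ in Algorithm 1. We show that its selectors form a $\tau$-reliable family when $C_1$ is large.

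**Stable sets are correct.** By Proposition 3(a), the event $\mathcal E=\{\max|\widetilde\theta_{rt}-\theta_{rt}|\le\tau/16\}$ has probability at least $1-\gamma/2$. On $\mathcal E$,
$$\{t:|\theta_{rt}|>\tau/8\}\subseteq S\subseteq\mathcal N(r),\qquad\{t:|\theta_{rt}|\ge\tau\}\subseteq F\subseteq\{t:|\theta_{rt}|\ge7\tau/8\}.\tag{7}$$
The output always lies between $F$ and $S$. This proves the first requirement at every node, including hubs.

**Some member is stable.** Let $\deg r\le d$. Put $y_t^*=|\theta_{rt}|/\tau$ and $\mu_t=\kappa(y_t^*)$. Call a block *accurate* if the $\ell_4$-norm of $y-y^*$ on $\mathcal N(r)$ is at most $\rho/8$. Since $d^{1/4}/(\tau\sqrt m)\le C\rho/C_1$, Proposition 3(b) shows that each block is accurate with probability at least $1-e^{-u}$.

Define the *ideal input* of a block by $T^\circ=\{t\in\mathcal N(r):y_t>1/4\}$ and $x_t=\kappa(y_t)$. It depends only on that block, so the ideal inputs are i.i.d.

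In an accurate block, $|y_t-y_t^*|\le1/8$ on $\mathcal N(r)$. Hence $\operatorname{supp}\mu\subseteq T^\circ\subseteq\{t:y_t^*>1/8\}$. By (7), $T=T^\circ$ on $\mathcal E$. Moreover,
$$\Big(\sum_{t\in T^\circ}(x_t-\mu_t)^4\Big)^{1/4}\le4\cdot\frac\rho8+d^{-3/4}\le\rho,$$
so the ideal input is $u$-close to $\mu$.

Take $\lambda$ and $A$ from Proposition 4, applied to the ideal input. Say that a block *fails* if it is inaccurate or if $R_\lambda$ does not map its ideal input to $A$. Blocks fail independently, each with probability at most $10e^{-u}$. Since $u\ge8$, at least half of them fail with probability at most
$$2^J(10e^{-u})^{J/2}\le e^{-uJ/4}\le\gamma/2.$$

If fewer than half fail and $\mathcal E$ holds, a strict majority of the votes equal $A$. By (7), also $F\subseteq\{t:\mu_t=1\}\subseteq A$. So $\varphi_\lambda$ returns exactly $A$ with probability at least $1-\gamma$. ∎

### B.5. Proof of Corollary 2

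Part (a) combines Theorems 1(a) and 3. The lower bound in (b) is Theorem 2(a).

For the upper bound in (b), note that $L\ge(d\log p)^2$ implies $\log(L/(d\log p))\ge\frac12\log L$. Theorem 4 then gives the claim, unless $L<Cd\log p$. In that case $d\le C$, and Theorem 3 gives the claim with $d+1\le L$ selectors. ∎
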